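# You Can Ask All at Once: The Value of Adaptive LLM Labeling for Long Persona Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Persona generation for e-commerce sends a few customers to an LLM and extends the answers to everyone else. These customers are chosen over several rounds, each guided by earlier answers. We study how much this feedback can be worth when every call returns a long label, such as an arbitrary subset of $b$ personas. In our model, a call returns an independent draw from the customer's label distribution. The target is a vector-valued sum of per-customer contributions, and error is measured in an arbitrary norm, in the worst case over label distributions.

Let $\Gamma$ be at least a fixed polylogarithm of $\tau b$, and write $L(x)=1+\log x/\log\Gamma$. We prove that one batch of $\Gamma\tau$ independent samples matches the error of every adaptive strategy with $\tau$ calls, up to a factor $O(L(\tau)L(b)L(\tau b))$. The loss is independent of the number of customers and of the dimension. It is polylogarithmic in $b$, although there are $2^b$ possible labels. The result concerns LLM calls and makes no claim on running time.

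Conversely, for $b\ge 6\log_2\tau$ and every $T\le\tau/\Gamma$, we construct a target on which $T+1$ rounds with $\tau$ calls beat $T$ rounds with $\Gamma\tau$ calls by a factor $\Omega(L(\tau/T)L(b))$. Label length is thus a separate source of gain for adaptive labeling, and it multiplies the gain due to the budget.

## 1 Introduction

Shi et al. [1] describe each customer by readable personas, such as *Bargain Hunter*. Asking an LLM about every customer is expensive. Their method GPLR therefore labels $\tau$ prototype users and spreads the labels by random walks on the purchase graph. The prototypes are selected in $T$ rounds by a diversity and uncertainty score. Their theorems cover the propagation step, while the selection step is supported by intuition and experiments.

This leaves a basic question open: *how much can any selection rule gain from seeing earlier answers?*

The question has an unusual feature here. One call returns a whole set of personas, and a set of $b$ personas has $2^b$ subsets, which Shi et al. propose to use for customer segmentation. A long answer can say a great deal about whom to ask next. A direct entropy argument charges $b$ bits for each answer, and so loses a factor polynomial in $b$. One might expect adaptive selection to gain a comparable factor.

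We show that the worst-case gain is only polylogarithmic in $\tau b$, and that it does grow with $b$. To summarize, our contributions are as follows.

- For every additive statistic and every norm, we prove that one batch of independent samples is minimax optimal up to polylogarithmic factors in budget and error (Theorem 1).
- We construct additive statistics on which one extra round reduces the error by a product of two logarithmic factors, one from the budget and one from the label length (Theorem 2). In the range of Corollary 1, the two bounds differ by the single factor $L(\tau b)$.
- We deduce that a budget increase of $(\tau b)^\alpha$, for any fixed $\alpha>0$, lets one batch match adaptive error up to a constant. For every fixed constant, some polynomial increase is necessary (Corollary 1).

## 2 Problem Formulation

### 2.1 Preliminaries

**Labels.** Let $U$ be a finite set of users and $\Sigma=\{0,1\}^b$ the set of labels. A label may be a subset of $b$ personas or any other $b$-bit answer. The all-zero label is written $\emptyset$.

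Shi et al. report that repeated LLM calls on one customer often disagree. We accordingly give each user $u$ an unknown distribution $y_u$ on $\Sigma$, and each *call* to $u$ returns an independent draw from $y_u$. We call $y=(y_u)_{u\in U}$ a *profile*.

**Additive statistics.** Given known maps $f_u$ from $\Sigma$ to a finite-dimensional real normed space, the target is
$$F(y)=\sum_{u\in U}\ \mathbb E_{\sigma\sim y_u}f_u(\sigma).$$

**Strategies.** A $T$-round strategy is a randomized algorithm that makes its calls in $T$ batches, each chosen from the earlier answers, and then outputs $\hat F$. Its *error* is $\sup_y\mathbb E\|\hat F-F(y)\|$, over all profiles. Let $e_T(\tau)$ be the infimum of this error over $T$-round strategies with at most $\tau$ calls. Full adaptivity corresponds to $e(\tau)=e_\tau(\tau)$.

**Notations.** The parameters $\tau,b,\Gamma,T$ are positive integers. The letters $c,C,C_0,C_1$ denote positive absolute constants, with $C_0$ and $C_1$ sufficiently large. Information is measured in nats.

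| Notation | Description |
|---|---|
| $\tau,\ T,\ b$ | Budget, number of rounds, label length |
| $\Gamma$ | Factor by which the budget is increased |
| $\Lambda$ | $\lceil C_0\ln(2\tau b)\rceil$ |
| $L(x)$ | $1+\log x/\log\Gamma$ |
| $p(A)$ | $\sum_{u\in A}p_u$ |

**Goal.** We seek the largest possible ratio $e_T(\Gamma\tau)/e(\tau)$ over all additive statistics.

### 2.2 Downstream Applications

**Persona affinities.** Let $\mathbf\Pi$ be the random-walk attention matrix of [1], and fix its de-bias coefficients $c_m$. Let $f_u(\sigma)$ be the outer product of $\mathbf\Pi[:,u]$ and $(c_m\sigma_m/\|\sigma\|_1)_m$, with $f_u(\emptyset)=0$. Then $F(y)$ is the expected affinity matrix obtained by labeling everyone. Every purchase graph, walk length and matrix norm is covered.

**Product recommendation.** Any fixed linear map of this matrix, such as a table of user-product scores, is again additive.

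**Customer segmentation.** The expected sizes of segments defined by arbitrary Boolean conditions on personas form an additive statistic. The conditions may depend on the user.

## 3 Related Work

For deterministic algorithms on linear problems with convex symmetric input sets, adaptivity gains at most a factor of two [2]. Novak [3] asked whether a constant bound also holds for randomized algorithms. Heinrich answered negatively, with polynomial gaps for mixed-norm balls [4, 5]. Krieg, Novak and Ullrich [6] give general polynomial upper bounds, mainly for arbitrary linear measurements. Our input set is a product over users, and each query returns a label from a very large alphabet. We know of no published comparison for all additive statistics whose loss is subpolynomial in the label length.

Adaptive allocation has also been studied for particular targets, such as learning several distributions [7] or estimating a common mean under nonresponse [8]. Hu, Peale and Reingold [9] relate passive learning of binary-outcome predictors in general dual norms to metric entropy.

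Canonne and Gur [10] prove a round hierarchy in property testing by combining pointer chasing with codes. Theorem 2 uses this idea. Here the target is linear in the profile and must be estimated on every input. The construction also uses Goldreich–Levin and Kushilevitz–Mansour prefix search [11, 12] and random subspace designs in the spirit of [13].

The upper bound uses the pinning argument of [14, 15]. The relation $\preceq$ in Appendix A.4 is a form of barycentric weak transport [16].

## 4 Solution Framework

### 4.1 Main Idea

Our strategy uses no feedback.

> **Algorithm 1: OneBatch**
>
> **Input:** a distribution $p$ on $U$ and a decoder, both fixed before any call.
> 1. Draw $\Gamma\tau$ users independently from $p$.
> 2. Make one call for each draw.
> 3. Return the decoder's value on the resulting user-label pairs.

We call one such pair a *sample*.

**Theorem 1.** *Let $F$ be an additive statistic with $b$-bit labels, and let $\Gamma\ge\Lambda^{30}$. Suppose that some adaptive strategy with $\tau$ calls has error at most $\varepsilon$. Then there are a distribution $p$ and a decoder for which OneBatch has error at most*
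$$C\,L(\tau)\,L(b)\,L(\tau b)\,\varepsilon .$$

By minimax duality, we may assume that $y$ has a known prior. The adaptive transcript describes $F(y)$ using $\tau b$ bits. Conditioning on enough samples makes a further label nearly uninformative about this description. Running the adaptive strategy on the posterior mean profile then gives a much shorter description.

Repeating this step directly is too costly. Passing to a posterior mean can double the accumulated error, which gives a bound exponential in the number of steps.

We track *bias* instead. First, we show that $F(y)$ is nearly an average of posterior means given artificial samples. Second, we pass any nearly unbiased description through these artificial samples. This reduces its information and only adds to its bias.

### 4.2 Subroutine Descriptions

The following subroutines serve only in the analysis. All proofs are in Appendix A.

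Subtracting a known constant, we assume $f_u(\emptyset)=0$. We identify a distribution on $\Sigma$ with a sub-probability vector on $\Sigma\setminus\{\emptyset\}$, so that $F$ is linear. The vector $\theta1_A$ equals $\theta$ on users in $A$ and zero elsewhere.

Fix a strategy $\mathcal A$ with exactly $\tau$ calls and error at most $\varepsilon$. Let $\tau p^0_u$ be its expected number of calls to $u$ on the zero profile. Put
$$D=\lfloor\Gamma^{1/5}\rfloor\ge\Lambda^6,\qquad J=\lceil\log(2\tau^3b)/\log D\rceil,\qquad w=JD^3\tau .$$
Then $J\le\Lambda$ and $J=O(L(\tau b))$.

**Discarding small masses.** A part of the input that $\mathcal A$ would not notice cannot matter much.

**Lemma 1.** *For nonnegative $\theta$,*
$$\|F(\theta)\|\le4\varepsilon\Big(\max_u\|\theta_u\|_1+2\tau\sum_up^0_u\|\theta_u\|_1\Big).$$
*In particular, $\|F(y)\|\le12\tau\varepsilon$ for every profile.*

**Decoy.** Hiding an input among random decoys prevents a strategy from concentrating on it. We use this twice, so we state it for general input sets.

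Let $U'\subseteq U$. For $u\in U'$, let $\Theta_u$ be a compact convex set of sub-probability vectors containing $0$. On input $\theta\in\prod_u\Theta_u$, a call to $u$ returns a draw from a distribution $P_u(\theta_u)$ on $\Sigma$ that depends continuously on $\theta_u$.

**Lemma 2.** *Suppose that $\mathcal B$ makes boundedly many calls. Suppose that on every input it makes at most $q$ calls in expectation and estimates $F(\theta)$ with expected error at most $\varepsilon'$. Then there are a distribution $p'$ on $U'$ and a random seed with the following property.*

*Given $A\subseteq U'$ and an input $\theta$ vanishing outside $A$, the seed defines $\Lambda^2$ inputs on which $\mathcal B$ is run. A call to $u$ is declared active or inactive according to the seed, the run, $u$, and whether $u\in A$. Moreover:*

*(a) A fixed function of the seed and the answers estimates $F(\theta)$ with expected error at most $2\varepsilon'+25\varepsilon$.*

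*(b) The expected number of active calls is at most $\Lambda^3q\,p'(A)$.*

*(c) Let $\phi$ be the $u$-th coordinate of a run's input, and $\phi^\circ$ its value when $A$ is empty. At an inactive call, $\phi=\phi^\circ$. At an active call, one of $\phi,\phi^\circ$ is zero, and $\phi=\alpha\theta_u+(1-\alpha)\xi$. Here $\alpha\in[0,1]$ and $\xi\in\Theta_u$ depend only on the seed, the run and $u$.*

Applying Lemma 2 to $\mathcal A$, with all profiles as inputs, gives the *basic procedure* and a distribution $p^1$. OneBatch uses
$$p=(p^0+p^1)/2 .$$

**Compress.** If a profile is close to a known one in relative entropy, its statistic has a short description. The information bound below contains no factor $b$.

**Lemma 3.** *Let $\nu$ be a profile and $y$ a random profile with $\delta=\mathbb E\sum_up_u\mathrm{KL}(y_u\|\nu_u)<\infty$. There are a random variable $W$, generated from $y$, and a function $g$ such that*
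$$I(y;W)\le D^2\tau\delta+e^{-\Lambda/2},\qquad \mathbb E\|F(y)-g(W)\|\le C\min\{L(\tau),L(b)\}\,\varepsilon .$$

**Mimic.** The last subroutine produces the artificial samples. They have the correct marginal law, but need not be samples from $y$.

**Lemma 4.** *Let $y$ have a finitely supported prior. Let $Y$ consist of $w$ samples from $y$, and put $M(Y)=\mathbb E[F(y)\mid Y]$. One can generate from $y$ a random variable $\tilde Y$, with the same marginal law as $Y$, such that*
$$\mathbb E\big\|F(y)-\mathbb E[M(\tilde Y)\mid y]\big\|\le C\,L(\tau)L(b)\,\varepsilon .$$

## 5 Limits of Batched Labeling

We next show that both $L(\tau)$ and $L(b)$ are needed, and that many rounds may do no better than one.

**Theorem 2.** *Let $\Gamma\ge\Lambda^{C_1}$, $1\le T\le\tau/\Gamma$ and $b\ge6\log_2\tau$. There is an additive statistic with $b$-bit labels, measured in the maximum norm, for which*
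$$e_{T+1}(\tau)\le3\qquad\text{and}\qquad e_T(\Gamma\tau)\ge c\,L(\tau/T)\,L(b).$$

Each coordinate of this statistic sums scores over a grid of user groups. Moving along one axis makes a group harder to find, and moving along the other makes its labels longer. A group with a high score reveals the locations of the harder groups and the contents of the shorter-label groups in its own layer. These hints can be used only after $T$ rounds. With them, all but one term can be estimated.

The coordinates are weighted segment sizes. We do not claim this lower bound for the entrywise error of the affinity matrix.

**Corollary 1.**

*(a) If $\Lambda^{C_1}\le\Gamma\le\sqrt\tau$, $T\le\sqrt\tau$ and $b\ge6\log_2\tau$, then the best factor $\kappa$ such that $e_T(\Gamma\tau)\le\kappa\,e(\tau)$ for all additive statistics satisfies*
$$c\,L(\tau)L(b)\le\kappa\le C\,L(\tau)L(b)L(\tau b).$$

*(b) For $0<\alpha\le1$, one batch of $O_\alpha(\tau^{1+\alpha}b^\alpha)$ calls has minimax error $O(\alpha^{-3})\,e(\tau)$.*

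*(c) Fix $r\ge1$. For all large $\tau$ and all $T\le\sqrt\tau$, some additive statistic with $b=\tau$ needs more than $\tau^{1+c/\sqrt r}$ calls in $T$ rounds to reach error $r\,e_{T+1}(\tau)$.*

Part (a) combines the two theorems. For (b), take $\Gamma=\max\{\Lambda^{30},\lceil(\tau b)^\alpha\rceil\}$ in Theorem 1. For (c), take $\Gamma=\lceil\tau^{c/\sqrt r}\rceil$ with $c$ small in Theorem 2.

## 6 Conclusion

For additive statistics, a single importance sample is within polylogarithmic factors of every adaptive labeling rule, even when labels are long. Longer labels and additional rounds can nevertheless both help.

The comparison is in the worst case over profiles, so it does not exclude larger gains under assumptions such as homophily. We have not closed the remaining factor $L(\tau b)$. We also leave open when the sampling distribution and decoder can be computed efficiently.

## References

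[1] Y. Shi, Y. Fei, S. Zhang, H. Wang, X. Xiao. You Are What You Bought: Generating Customer Personas for E-commerce Applications. SIGIR, 2025.

[2] S. Gal, C. A. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*, 1980.

[3] E. Novak. On the power of adaption. *J. Complexity* 12, 1996.

[4] S. Heinrich. Randomized complexity of mean computation and the adaption problem. *J. Complexity* 85, 2024.

[5] S. Heinrich. Randomized complexity of vector-valued approximation. arXiv:2306.13697.

[6] D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108.

[7] S. Shekhar, T. Javidi, M. Ghavamzadeh. Adaptive sampling for estimating probability distributions. ICML, 2020.

[8] S. Tao. The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252.

[9] L. Hu, C. Peale, O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.

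[10] C. Canonne, T. Gur. An adaptivity hierarchy theorem for property testing. arXiv:1702.05678.

[11] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[12] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[13] V. Guruswami, C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. STOC, 2013.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[15] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[16] N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.

[17] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS*, 1952.

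[18] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[19] K. Fan. Minimax theorems. *PNAS*, 1953.

[20] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

## A Proof of Theorems

We use the chain rule, data processing, Pinsker's inequality, and the bound $I(X;W)\le\mathbb E\,\mathrm{KL}(P_{W|X}\|Q)$, valid for every fixed law $Q$. We also use four standard results.

- **Fixed points [17].** A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.
- **Mecke's formula [18].** For a Poisson process $\mathcal P$ with finite intensity $\lambda$ and measurable $h\ge0$, we have $\mathbb E\sum_{a\in\mathcal P}h(a,\mathcal P)=\int\mathbb E\,h(a,\mathcal P+a)\,d\lambda(a)$.
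- **Minimax [19].** Suppose that $h(x,z)$ is continuous and convex in $x$ on a compact convex set, and affine in $z$ on a convex set. Then $\min_x\sup_zh=\sup_z\min_xh$.
- **Uniform convergence [20].** For a class of events of VC dimension $d$, $O((d+\log(1/\zeta))\eta^{-2}\log(2/\eta))$ independent draws estimate all their probabilities within $\eta$, except with probability $\zeta$.

### A.1 Proof of Lemma 1

Let $a$ be the quantity in parentheses, which we may assume positive. Then $\theta/a$ is a profile. Run $\mathcal A$ with the same coins on $0$ and on $\theta/a$. The runs differ only if some call along the first run receives a nonempty answer in the second. This has probability at most $\tau\sum_up^0_u\|\theta_u\|_1/a\le1/2$.

When the runs agree, so do their outputs. The triangle inequality gives $\frac12\|F(\theta/a)\|\le2\varepsilon$. ∎

### A.2 Proof of Lemma 2

**Choosing the decoys.** A *task* is a pair $a=(A,\theta)$, with $A$ nonempty and $\theta$ an input vanishing outside $A$. It *covers* the users in $A$. For a finite multiset $\mathcal P$ of tasks, define the input $[\mathcal P]$ as follows. If exactly one task covers $u$, use that task's $u$-th coordinate. Otherwise use zero.

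Put $\gamma=2^{-8}$. Let $\mathcal K$ be the set of measures on the compact space of tasks under which, for each $u$, the tasks covering $u$ have mass at most $\gamma$. This set is convex and weakly compact.

For $\lambda\in\mathcal K$, draw a Poisson process $\mathcal P$ of intensity $\lambda$ and run $\mathcal B$ on $[\mathcal P+a]$. Declare a call to $u$ active if $a$ covers $u$ and at most one task of $\mathcal P$ does. Let $c_\lambda(a)$ be the expected number of active calls.

The Poisson series expresses $c_\lambda(a)$ as a uniformly convergent sum of integrals of bounded continuous functions. It is therefore jointly continuous in $\lambda$ and $a$. The fixed point theorem yields $\lambda\in\mathcal K$ that maximizes $\lambda'\mapsto\int c_\lambda\,d\lambda'$ over $\mathcal K$.

By Mecke's formula, this maximum is at most $2q$, since each call in a run on $[\mathcal P]$ is counted for at most two tasks.

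The maximization is a finite packing linear program over sets $A$, with coefficients $\max_\theta c_\lambda(A,\theta)$. Its dual supplies prices $\pi_u\ge0$ such that $\gamma\sum_u\pi_u\le2q$ and $c_\lambda(A,\theta)\le\sum_{u\in A}\pi_u$. Hence there is a distribution $p'$ with
$$c_\lambda(A,\theta)\le2^9q\,p'(A)\quad\text{for every task}.\tag{1}$$

**Correcting collisions.** The seed consists of independent Poisson processes $\mathcal P_{j,i}$ of intensity $\lambda$, for $0\le j<\Lambda$ and $1\le i\le\Lambda$, together with the coins of $\mathcal B$.

Start with $\theta^0=\theta$. At stage $j$, run $\mathcal B$ on each input $[\mathcal P_{j,i}+(A,\theta^j)]$. Subtract $F([\mathcal P_{j,i}])$ and average over $i$, obtaining $G_j$. This estimates $F(\theta^j-r^j)$ with expected error at most $\varepsilon'$, where $r^j$ vanishes outside $A$ and
$$r^j_u=\frac1\Lambda\sum_{i:\ \mathcal P_{j,i}\text{ covers }u}\big(\theta^j_u+[\mathcal P_{j,i}]_u\big)\qquad(u\in A).$$

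If this sum has at most $\Lambda/4$ indices, set $\theta^{j+1}_u=2r^j_u$, which lies in $\Theta_u$ by convexity. Otherwise set $\theta^{j+1}_u=0$. The second case has probability at most $2^\Lambda\gamma^{\Lambda/4}=2^{-\Lambda}$.

The leftover $z^j=r^j-\theta^{j+1}/2$ is nonnegative and has mass at most $2$ at each user. Lemma 1 gives $\mathbb E\|F(z^j)\|\le12\varepsilon$. Since
$$\theta=\sum_{j<\Lambda}2^{-j}(\theta^j-r^j+z^j)+2^{-\Lambda}\theta^\Lambda,$$
the estimate $\sum_j2^{-j}G_j$ satisfies (a).

The input $\theta^j$ is independent of the stage-$j$ decoys. So (1) and $\Lambda\ge2^9$ give (b).

For (c), consider $u\in A$. With no decoy covering $u$, we have $(\phi,\phi^\circ)=(\theta^j_u,0)$. With one, $\phi=0$. With two or more, $\phi=\phi^\circ=0$. Outside $A$, the inputs coincide. Finally, $\theta^j_u$ has the stated convex form by induction on $j$. ∎

### A.3 Proof of Lemma 3

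Put $\zeta=e^{-\Lambda}/D^2$. Replace each $\nu_u$ by its mixture with the uniform distribution on $\Sigma$, giving the latter weight $\zeta$. This increases $\delta$ by at most $2\zeta$ and ensures
$$\kappa_u:=\mathrm{KL}(y_u\|\nu_u)\le b+\ln(1/\zeta).$$
Below, $\nu$ and $\delta$ denote the new values. Put $\eta=1/(8\Lambda^4)$.

We split $y-\nu$ into pieces and encode them using independent seeds. The variable $W$ consists of all seeds and answers. For each piece we choose a reference law that does not depend on the realized $y$. The expected divergences from these laws add up to a bound on $I(y;W)$.

**Users with $\kappa_u>\eta$.** Put $\rho_j=D^j\max\{\delta,\eta\}$. Let $j_*$ be the least $j\ge0$ with $\rho_j\ge\min\{\tau\delta,\ b+\ln(1/\zeta)\}$. Then $j_*\le\Lambda$ and $j_*+1=O(\min\{L(\tau),L(b)\})$.

The set $\{u:\kappa_u>\rho_{j_*}\}$ is empty or has expected $p$-mass at most $1/\tau$. By Lemma 1, discarding $y-\nu$ there costs $O(\varepsilon)$.

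Split the remaining users into
$$A_0=\{\eta<\kappa_u\le\rho_0\},\qquad A_j=\{\rho_{j-1}<\kappa_u\le\rho_j\}\quad(1\le j\le j_*).$$
Run the basic procedure with the set $A_j$, once on $y1_{A_j}$ and once on $\nu1_{A_j}$. Each estimate has error at most $27\varepsilon$.

The reference law draws the seed in the same way and answers each call from
$$(1-e^{-\Lambda})\phi^\circ+e^{-\Lambda}\big(\alpha\nu_u+(1-\alpha)\xi\big),$$
in the notation of Lemma 2(c). If the call cannot be active, choose $\alpha,\xi$ arbitrarily. An inactive call contributes at most $2e^{-\Lambda}$ to the divergence. By convexity of KL, an active call contributes at most $\Lambda+\rho_j$.

On $A_j$ we have $\Lambda\le8\Lambda^5\kappa_u$, and also $\rho_j\le D\kappa_u$ if $j\ge1$. The set $A_0$ is empty unless $\rho_0=\delta$. Using Lemma 2(b) and $p^1\le2p$, the total is at most
$$2\Lambda^3\tau(16\Lambda^5+2D+1)\delta+4(j_*+1)\Lambda^2\tau e^{-\Lambda}.\tag{2}$$

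**Users with $\kappa_u\le\eta$.** Let $\theta$ be $\Lambda^2$ times the positive part of $y-\nu$ on these users. The negative part is treated identically. Pinsker's inequality gives
$$\|\theta_u\|_1\le\Lambda^2\sqrt{\kappa_u/2}\le1/4.$$

For $\phi\ge0$ of mass at most $1/4$, let $P_u(\phi)$ be the distribution with sub-probability vector $\nu_u/2+\phi$. We claim that
$$\mathrm{KL}\big(P_u(\theta_u)\|P_u(0)\big)\le3\Lambda^4\kappa_u,\qquad \mathrm{KL}\big(P_u(0)\|P_u(\theta_u)\big)\le3\Lambda^4\kappa_u.\tag{3}$$

To prove this, write $h(z)=(1+z)\ln(1+z)-z$ and $x=y_u/\nu_u-1$, so that $\kappa_u=\sum_\sigma\nu_u(\sigma)h(x(\sigma))$. With $z=P_u(\theta_u)/P_u(0)-1$, the two divergences are the $P_u(0)$-averages of $h(z)$ and $z-\ln(1+z)$.

At a nonempty label, $0\le z\le2\Lambda^2|x|$. The function $h(t)/t^2$ decreases for $t>0$, and $h(|x|)\le h(x)$. Hence
$$z-\ln(1+z)\le h(z)\le4\Lambda^4h(x).$$
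These labels contribute at most $2\Lambda^4\kappa_u$.

At $\emptyset$, the reference mass is at least $1/2$ and $-1/2\le z\le0$. Both integrands are at most $z^2$, so the contribution is at most $2\|\theta_u\|_1^2\le\Lambda^4\kappa_u$. This proves (3).

For each $\rho=\eta2^{-i}>\eta/\tau^2$, let $S_\rho=\{u:\rho/2<\kappa_u\le\rho\}$. For each $\beta=2^{-k}>1/\tau$, define the deterministic set
$$A_{\rho,\beta}=\{u:\beta/2<\Pr(u\in S_\rho)\le\beta\}.$$
Here $i,k\ge0$ are integers. We encode the pieces $\theta1_{S_\rho\cap A_{\rho,\beta}}$ and discard the rest.

The discarded part consists of one piece with $\|\theta_u\|_1\le1/(4\tau)$ and, for each $\rho$, one piece that contains any given user with probability at most $1/\tau$. By Lemma 1, the statistic of each such piece has expected norm at most $3\varepsilon$.

Fix $A=A_{\rho,\beta}$, assumed nonempty. For $u\in A$, let $\Theta_u$ consist of the $\phi\ge0$ of mass at most $1/4$ for which both divergences between $P_u(\phi)$ and $P_u(0)$ are at most $3\Lambda^4\rho$. This set is compact and convex and contains $0$.

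For $\phi\in\prod_{u\in A}\Theta_u$, run the basic procedure with the known set $A$ on $(\nu/2+\phi)1_A$. By Lemma 2(c), an active call can be simulated with one draw from $P_u(\phi_u)$, and an inactive call needs none. Subtracting $F(\nu1_A/2)$ gives an algorithm $\mathcal B$ for $F(\phi)$ with error at most $27\varepsilon$. It makes at most $q=\Lambda^3\tau p^1(A)$ calls in expectation.

Apply Lemma 2 to this $\mathcal B$, obtaining $p'$ on $A$. Run the resulting procedure with the set $S_\rho\cap A$ on $\theta1_{S_\rho\cap A}$, which is a valid input by (3). Its error is at most $79\varepsilon$.

Take as reference law the same procedure with the empty set. Only active calls contribute, and each contributes at most $3\Lambda^4\rho$ by Lemma 2(c). Since $\mathbb E\,p'(S_\rho\cap A)\le\beta$, the expected divergence is at most
$$3\Lambda^{10}\tau\rho\beta\,p^1(A).$$

For $u\in A$, we have $\rho\beta\le4\,\mathbb E[\kappa_u1_{u\in S_\rho}]$. Summing over $\rho$, $\beta$ and both signs gives at most
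$$48\Lambda^{10}\tau\delta.\tag{4}$$

There are at most $\Lambda^2$ encoded or discarded pieces of this kind. Dividing by the scale factor $\Lambda^2$ makes their total error $O(\varepsilon)$.

Let $g(W)$ be $F(\nu)$ plus the estimates of all encoded pieces, with their signs and scales. Its error is as claimed. Adding (2) and (4), using $D\ge\Lambda^6$, and undoing the initial change in $\delta$ gives the information bound. ∎

### A.4 Proof of Lemma 4

For bounded random vectors, write $X\preceq_\eta X'$ if their laws admit a coupling with
$$\mathbb E\|X-\mathbb E[X'\mid X]\|\le\eta .$$
This holds if $\mathbb E\|X-X'\|\le\eta$. It holds with $\eta=0$ if $X$ is a conditional expectation of $X'$. Gluing two couplings into a Markov chain and applying Jensen's inequality shows that
$$X\preceq_\eta X'\preceq_{\eta'}X''\quad\Longrightarrow\quad X\preceq_{\eta+\eta'}X''.\tag{5}$$

Let $Z_1,Z_2,\dots$ be samples from $y$. We construct deterministic indices $s_j$ and variables $W_j$ such that the samples after $s_j$ are independent of $W_j$ given $(y,Z_{\le s_j})$. Put
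$$k_j=I(y;W_j\mid Z_{\le s_j}),\qquad N_j=\mathbb E[F(y)\mid W_j,Z_{\le s_j}].$$

Take $s_0=0$. Let $W_0$ consist of the coins and answers in a separate run of $\mathcal A$ on $y$. Then $k_0\le\tau b$ and $\mathbb E\|F(y)-N_0\|\le2\varepsilon$.

Given $W_j$, the chain rule and data processing yield
$$\sum_{s=s_j}^{s_j+D^3\tau-1}I(Z_{s+1};W_j\mid Z_{\le s})\le k_j .$$
Choose $s=s_{j+1}$ whose term is at most $k_j/(D^3\tau)$. Set
$$y'=\mathbb E[y\mid W_j,Z_{\le s}],\qquad\nu=\mathbb E[y\mid Z_{\le s}].$$
The chosen term equals $\mathbb E\sum_up_u\mathrm{KL}(y'_u\|\nu_u)$.

Conditionally on $Z_{\le s}$, apply Lemma 3 to $y'$ and $\nu$, and call the result $W_{j+1}$. Then
$$k_{j+1}\le k_j/D+e^{-\Lambda/2}.$$

Let $\varepsilon_1$ be the error bound of Lemma 3. Since $N_j$ is a conditional expectation of $F(y')$, we have $N_j\preceq_0F(y')$. Also $N_{j+1}=\mathbb E[F(y')\mid W_{j+1},Z_{\le s}]$. Comparing both $F(y')$ and $N_{j+1}$ with the decoded value gives $\mathbb E\|F(y')-N_{j+1}\|\le2\varepsilon_1$. Thus $N_j\preceq_{2\varepsilon_1}N_{j+1}$.

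After $J$ steps, $k_J\le2/\tau^2$ and $s_J\le w$. Pinsker's inequality and Lemma 1 give
$$\mathbb E\big\|N_J-\mathbb E[F(y)\mid Z_{\le s_J}]\big\|\le12\tau\varepsilon\sqrt{2k_J}\le24\varepsilon .$$
The last posterior mean is a conditional expectation of $M(Z_{\le w})$. By (5), $F(y)\preceq_\eta M(Y)$ with
$$\eta=26\varepsilon+2J\varepsilon_1=O(L(\tau)L(b)\varepsilon).$$

Given $y$, draw a value from this coupling conditionally on $F(y)$. Then draw $\tilde Y$ from the law of $Y$ conditioned on $M(Y)$ taking that value. ∎

### A.5 Proof of Theorem 1

Fix a finitely supported prior for $y$, and group the samples into blocks $Y_1,Y_2,\dots$ of size $w$. Let $\beta$ be the bound in Lemma 4.

We construct deterministic indices $s_j$ and random vectors $V_j$, generated from $(y,Y_{\le s_j})$ using fresh randomness. Each $V_j$ takes values among the statistics of profiles in the prior's support. Define its information and bias by
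$$k_j=I(y;V_j\mid Y_{\le s_j}),\qquad B_j=\mathbb E\big\|F(y)-\mathbb E[V_j\mid y,Y_{\le s_j}]\big\|.$$

Take $s_0=0$. Run $\mathcal A$ on $y$, draw a profile from the posterior given its coins and answers, and let $V_0$ be that profile's statistic. Then $k_0\le\tau b$ and $B_0\le2\varepsilon$.

Given $V_j$, the chain rule provides $s\in[s_j,s_j+D)$ such that
$$I(Y_{s+1};V_j\mid Y_{\le s})\le k_j/D.$$
Set $s_{j+1}=s$ and condition on $\mathcal G=Y_{\le s}$. Apply Lemma 4 to the posterior of $y$, and generate $\tilde Y$ from $y$. Draw $V_{j+1}$ from the conditional law of $V_j$ given $\mathcal G$ and $Y_{s+1}=\tilde Y$.

Given $\mathcal G$, the pair $(\tilde Y,V_{j+1})$ has the law of $(Y_{s+1},V_j)$, and $y\to\tilde Y\to V_{j+1}$ is a Markov chain. Hence
$$k_{j+1}\le k_j/D.$$

For the bias, put
$$M(z)=\mathbb E[F(y)\mid\mathcal G,Y_{s+1}=z],\qquad M'(z)=\mathbb E[V_j\mid\mathcal G,Y_{s+1}=z].$$
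The blocks after $s_j$ are independent of $V_j$ given $(y,Y_{\le s_j})$. Jensen's inequality therefore gives
$$\mathbb E\|M(\tilde Y)-M'(\tilde Y)\|=\mathbb E\|M(Y_{s+1})-M'(Y_{s+1})\|\le B_j .$$
Since $\mathbb E[V_{j+1}\mid y,\mathcal G]=\mathbb E[M'(\tilde Y)\mid y,\mathcal G]$, Lemma 4 yields
$$B_{j+1}\le B_j+\beta .$$

After $J$ steps, $k_J\le\tau^{-2}$. By Pinsker's inequality, the estimator $\mathbb E[V_J\mid Y_{\le s_J}]$ has Bayes error at most
$$B_J+12\tau\varepsilon\sqrt{2k_J}\le J\beta+19\varepsilon .$$
It uses at most $JDw=J^2D^4\tau\le\Gamma\tau$ samples.

The distribution $p$ does not depend on the prior. Decoders with values in $\{F(y):y\text{ a profile}\}$ form a compact convex set. Bayes error is continuous and convex in the decoder and affine in the prior. The minimax theorem gives one decoder with the same bound on every profile. ∎

### A.6 Proof of Theorem 2

**Parameters.** Choose powers of two
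$$\Delta\in[\Gamma^2,2\Gamma^2),\qquad d_0\in[\tau\Gamma^{3/2},2\tau\Gamma^{3/2}),\qquad q\in[\tau^5,2\tau^5).$$
Put $d_j=d_0/\Delta^j$ and $n_a=\Delta^{a-1}$. Let $K_1$ be the largest integer with $d_{K_1}\ge T$, and $K_2$ the largest with $n_{K_2}\log_2q\le b$. The hypotheses give $K_1,K_2\ge1$ and
$$c\,L(\tau/T)L(b)\le N:=K_1K_2\le\Lambda^2 .$$
Set $\eta=1/N$ and $M=\Delta^{K_1-1}$. Since $\Gamma\le\tau$, we have
$$d_0/\Delta\le2\tau/\sqrt\Gamma,\qquad N\max\{M,T\}\,d_0/q\le2/\tau.\tag{6}$$

Let $\mathbb F$ be the field of order $q$. Fix a map from $\mathbb F$ onto $\mathbb Z_M$ with equal fibers.

**Cells.** For $0\le j<K_1$, $i\in\mathbb Z_{\Delta^j}$ and $1\le a\le K_2$, create a *cell* $(j,i,a)$ with one user for each $z\in\mathbb F^{d_j}$. We call $j$ its layer and $a$ its level. In this cell, read the first $n_a\log_2q$ bits of a label as a vector $\sigma\in\mathbb F^{n_a}$.

The *agreement* of a matrix $\mathbf A\in\mathbb F^{n_a\times d_j}$ is the probability that a uniformly random user $z$ of the cell returns $\sigma=\mathbf Az$.

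**Subspaces.** For each layer, with $d=d_j$, choose subspaces $(H_m)_{m\in\mathbb F}$ of $\mathbb F^d$ of dimension $d_{j+1}$ such that

> (∗) every subspace of dimension at most $d/4$ meets fewer than $d$ of the $H_m$ nontrivially.

Independent uniform choices succeed with positive probability. Indeed, a random $H_m$ meets a fixed subspace of dimension $d/4$ nontrivially with probability at most $q^{-d/2}$. There are at most $q^{d^2/4}$ such subspaces and at most $q^d$ sets of $d$ indices. The failure probability is thus at most $q^{d-d^2/4}<1$.

Let $\mathbf B_m$ be a basis matrix of $H_m$, with first column $v_m$.

**The statistic.** A matrix $\mathbf A$ defines a chain
$$m_0=0,\qquad m_t=(\mathbf Av_{m_{t-1}})_1\quad(1\le t\le T).$$
Its *address* is the image of $m_T$ in $\mathbb Z_M$, and its *payload* is $\mathbf{AB}_{m_T}$. For $a\ge2$, the payload has $n_ad_{j+1}=n_{a-1}d_j$ entries, and we read it as a matrix of level $a-1$. Call $\mathbf A$ *regular* if $v_{m_0},\dots,v_{m_{T-1}}$ and the columns of $\mathbf B_{m_T}$ are linearly independent.

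The *route* of $r\in\mathbb Z_M$ consists of the $N$ cells $(j,r\bmod\Delta^j,a)$. A *path* consists of an address $r$ and regular matrices $\mathbf A_{j,a}$ on its route. Each matrix must have address $r$, and the payload of $\mathbf A_{j,a}$ must be $\mathbf A_{j,a-1}$ whenever $a\ge2$.

The statistic $F$ has one coordinate per path, equal to the sum of its $N$ agreements.

#### A strategy with $T+1$ rounds

Call a matrix *heavy* in a cell if its agreement is at least $\eta$.

A feasible chain prefix $(m_1,\dots,m_t)$ determines the space $S=\mathrm{span}(v_{m_0},\dots,v_{m_{t-1}})$ and a linear functional $\psi$ on $S$. A matrix has this prefix exactly when its first row restricts to $\psi$.

Choose $z$ uniformly in the cell and $v$ uniformly in $S$. Let $\sigma,\sigma'$ be independent answers from $z+v$ and $z$. Define the prefix's *weight* as
$$\Pr(\sigma_1-\sigma'_1=\psi(v)).$$
By Cauchy–Schwarz over cosets of $S$, each prefix of a heavy matrix has weight at least $\eta^2$.

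Let $\chi$ be a nontrivial additive character of $\mathbb F$, and let $g_x(z)=\mathbb E\chi(x\sigma_1)$ for an answer $\sigma$ from $z$. Fourier expansion shows that the weight equals
$$\frac1q+\frac1q\sum_{x\ne0}\ \sum_{\alpha:\ \alpha|_S=\psi}|\hat g_x(x\alpha)|^2 .$$
Distinct prefixes of one length use disjoint sets of rows $\alpha$. By Parseval's identity, at most $4/\eta^2$ of them have weight at least $\eta^2/2$.

In round $t\le T$, in every cell, estimate the weights of all feasible extensions of each retained prefix within $\eta^2/4$. Start from the empty prefix, and retain extensions whose estimate is at least $3\eta^2/4$. All extensions of a prefix share the space $S$, so $\Lambda^{O(1)}$ calls per cell and round suffice. The lists stay of size at most $4/\eta^2$ and contain the chains of all heavy matrices.

In round $T+1$, do the following.

1. For each retained chain in layer $j$, sample $d_{j+1}\Lambda^{O(1)}$ users uniformly in every cell of a later layer on its address's route. This estimates all agreements there within $\eta$. To see this, note that the events $\{\sigma=\mathbf Az\}$ on $\mathbb F^d$ have VC dimension at most $d$. Among any $d+1$ pairs fitted by one matrix, some pair is forced by the others.

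2. For each retained chain in layer $j$, choose $\Lambda^{O(1)}$ random cosets of $H_{m_T}$ in its own cell. With $d_{j+1}\Lambda^{O(1)}$ calls per coset, estimate the agreements of all affine maps on it within $\eta/8$. List the maps with estimate at least $3\eta/8$. Distinct affine maps coincide on at most a $1/q$ fraction of a coset, so inclusion–exclusion bounds each list by $8/\eta$.

   A heavy matrix has agreement at least $\eta/2$ on at least an $\eta/2$ fraction of cosets. Its payload is therefore recovered from the linear part of a listed map. Taking payloads repeatedly gives candidates at all lower levels with the same $(j,i)$.

3. Use $\Lambda^{O(1)}$ independent uniform samples in each cell to estimate the agreements of its candidates within $\eta$.

Each cell has at most $2/\eta$ heavy matrices, again by inclusion–exclusion. The sample sizes can thus be chosen so that all these statements hold together with probability at least $1-\eta$. If a list exceeds its bound, stop and output zero. By (6), the number of calls is at most
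$$\Lambda^{O(1)}\sum_{j<K_1}\Delta^j(T+d_{j+1})\le\Lambda^{O(1)}d_0/\Delta\le\tau .$$

For each path, add the available estimates of its terms, using zero for the others. If the path has a heavy term, take the first layer containing one and the highest heavy level in that layer. Step 1 handles all later layers. Steps 2 and 3 handle the lower levels of this layer.

So at most one heavy term is missed, and every other term has error at most $\eta$. The error on success is at most $2$ for all paths simultaneously, and on failure it is at most $N$. Hence $e_{T+1}(\tau)\le3$.

#### A lower bound for $T$ rounds

Under the law $P_0$, choose $r$ uniformly and give each cell an independent uniform matrix $\mathbf A$. User $z$ always answers $\mathbf Az$, padded with zeros. Let $\mathcal E$ be the event that the matrices on the route of $r$ form a path with address $r$. Our prior is $P_0(\cdot\mid\mathcal E)$. It suffices to treat deterministic strategies with $\Gamma\tau$ calls.

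After round $t$, reveal $\mathbf Av_{m_{t-1}}$ in every cell for free. In a given cell, let $S_t$ be the span of $v_{m_0},\dots,v_{m_{t-1}}$ and the users called through round $t$. This space is determined before the answers of round $t$ are seen.

Under $P_0$, given the history through round $t$, the matrices are independent and uniform subject to their restrictions to the spaces $S_t$. The address $r$ is independent of the history.

Call a layer-$j$ cell *safe at time $t$* if $\dim S_t\le d_j/4$ and $H_{m_t}\cap S_t=\{0\}$. All cells are safe at time zero. In cells safe at time $t-1$, the values $m_t$ are conditionally independent and uniform. By (∗), if the dimension condition holds at time $t$, such a cell becomes unsafe with probability at most $d_0/q$.

The route's cell in a given layer $j$ and level receives at most $\Gamma\tau/\Delta^j$ calls in expectation. It receives more than $d_j/8$ calls with probability at most $8/\sqrt\Gamma$. Also $T\le d_j/8$. Therefore, with probability at least
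$$1-8N/\sqrt\Gamma-NTd_0/q\ge3/4,$$
all route cells are safe before time $T$ and satisfy the dimension condition at time $T$. This event is determined by $r$ and the history through round $T-1$.

Given such a history, each route cell independently has address $r$ and is safe at time $T$ with probability at least $1/M-d_0/q$. Safety at all times implies regularity.

Given these events and the full history, the payloads are uniform. Exposing the matrices in increasing order of level shows that all payload constraints hold with probability exactly
$$\pi=\prod_{j<K_1}\ \prod_{a=2}^{K_2}q^{-n_ad_{j+1}}.$$
Let $\mathcal S$ be the event that all route cells are always safe. By (6),
$$P_0(\mathcal E\cap\mathcal S)\ge\tfrac34(1/M-d_0/q)^N\pi\ge\tfrac12M^{-N}\pi .$$

On the other hand, $P_0(\mathcal E)\le M^{-N}\pi$. To see this, expose each chain and then its payload, in increasing order of level. Regularity requires the relevant vectors to be independent of those already exposed, so the address and payload are then uniform. Consequently $P_0(\mathcal S\mid\mathcal E)\ge1/2$.

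Finally, condition on $\mathcal E$, on $r$, and on a full history in $\mathcal S$. The route matrices can be drawn in increasing order of level, because each choice at a lower level has equally many extensions. Each matrix is uniform subject to its restriction to $S_T+H_{m_T}$, which is a proper subspace.

Two independent posterior draws therefore coincide in a given route cell with probability at most $1/q$. If they differ there, they agree on at most a $1/q$ fraction of its users. The path of the first draw has score $N$ on the first profile and expected score at most $2N/q$ on the second.

By the triangle inequality, every output has conditional expected error at least $N(1-2/q)/2\ge N/3$. Hence
$$e_T(\Gamma\tau)\ge N/6=\Omega\big(L(\tau/T)L(b)\big).\qquad∎$$
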